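# Shapes reachable by nearly conformal elastic transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape optimisation methods often deform a mesh by linear elasticity, with a Cauchy–Riemann penalty of weight $1/\alpha$ added to preserve angles. We ask which shapes such deformations can produce from a disc. For $\alpha\le2$ every smooth Jordan domain is reached by a diffeomorphism. For $\alpha<2$ the worst-case distortion is exactly $(2+3\alpha)/(2-\alpha)$, and for $\alpha\ge2$ there is no uniform bound. For $\alpha>4$, and for every isotropic material with nonnegative Poisson ratio, an open set of shapes cannot be reached by any orientation-preserving homeomorphism, however the boundary is parametrised.

## 1. Introduction

In the method of mappings, a shape optimisation problem is posed over deformations $u=\mathrm{id}+f$ of a fixed initial domain. An inner product turns the shape derivative into a gradient, and its choice decides what happens to the mesh. Inner products from linear elasticity are common [11]. Iglesias, Sturm and Wechsung [6] add a term containing the Cauchy–Riemann operator $\mathcal B$. After comparing several variants they settle on
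$$
(f,g)_\alpha=\frac1\alpha(\mathcal Bf,\mathcal Bg)_{L^2}+(\operatorname{sym}Df,\operatorname{sym}Dg)_{L^2}. \tag{1.1}
$$

Their motivation is the Riemann mapping theorem, by which the unit disc $\mathbb D$ can be carried to any Jordan domain without changing angles. However, the iterates produced by (1.1) solve a Lamé system, whose only holomorphic solutions are affine. The Riemann map is therefore unavailable, no matter how small $\alpha$ is. Does this Lamé system have a Riemann mapping theorem of its own?

The answer depends on $\alpha$. We measure distortion by the supremum $K$ of the ratio of the singular values of $Du$, and prove the following.

- For $\alpha\le2$, every smooth Jordan domain is the image of the disc under a diffeomorphic solution (Theorem 3.1).
- For $\alpha<2$, the smallest bound on $K$ that can be met for all such domains is
$$K^*(\alpha)=\frac{2+3\alpha}{2-\alpha}.$$
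For $\alpha\ge2$ no such bound exists (Theorems 3.1 and 4.1).
- For $4<\alpha\le\infty$, an open set of Jordan domains cannot be reached at all (Theorem 5.1).

For the values $\alpha=10^{-2}$ and $\alpha=0.3$ used in [6], this gives $K^*<1.021$ and $K^*<1.71$. The case $\alpha=\infty$ shows that without the penalty some shapes are lost altogether.

The closest earlier result is due to Alessandrini and Nesi [1]. They found a convex target with *one* boundary parametrisation whose Lamé extension is not injective. For the targets in Theorem 5.1, *every* orientation-preserving parametrisation fails, and Theorem 3.1 shows that this stronger failure depends on the material. Zaitsev [12] gave sufficient conditions on prescribed boundary data for univalence of solutions of elliptic equations, and Bagapsh [2] studied the geometry of the Lamé Poisson kernel. The obstruction discussed in [6] is the Nitsche bound [7], which concerns annuli. In mechanics, Czajkowski et al. [5] showed that materials with small bulk modulus deform nearly conformally.

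### Structure of the paper

In Section 2 we derive the Lamé system and collect representation formulas.

In Section 3 we construct a deformation onto a given shape.

In Section 4 we show that its distortion bound is optimal.

In Section 5 we construct unreachable shapes. Two lemmas on holomorphic functions are proved in the appendix.

## 2. Lamé maps

We identify $\mathbb R^2$ with $\mathbb C$, write $z=x+iy$ and $\mathbb H=\{y>0\}$, and fix $0<\tau<1$.

### 2.1. Shape gradients and the Lamé system

**Definition 2.1.** A smooth map $u$ is a *Lamé map* if
$$F:=\frac{u_z+\tau\overline{u_z}}{1-\tau^2}$$
is holomorphic. In that case $u_z=F-\tau\overline F$.

**Remark 2.2.** This is the system $\mu\Delta u+(\lambda+\mu)\nabla\operatorname{div}u=0$, with $\tau=(\lambda+\mu)/(\lambda+3\mu)$. A nonnegative Poisson ratio means $\tau\ge1/3$.

Lamé maps form a real vector space containing the affine maps. If $u$ is a Lamé map and $\sigma$ is complex affine, then $(u\circ\sigma)/\sigma'$ is a Lamé map. Lamé maps are biharmonic. Hence they are real analytic, locally uniform convergence implies convergence of derivatives, and
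$$r|Du(z)|\le C\operatorname{osc}_{B(z,r)}u. \tag{2.1}$$

As in [6, Section 5.1], we compute all gradients on the initial domain. We assume that the space of displacements contains $C_c^\infty(\mathbb D;\mathbb C)$, as it does when rigid motions are fixed by boundary integrals. Remark 5.4 treats normalisation by the volume mean.

**Proposition 2.3.** *The gradient of a shape function with respect to (1.1), taken at a diffeomorphism, is a Lamé map with*
$$\tau=\frac{\alpha}{4+3\alpha}.$$
*So is every iterate that differs from the identity by a linear combination of such gradients, as in steepest descent and L-BFGS.*

*Proof.* Small compactly supported perturbations do not change the image of a diffeomorphism. The gradient is therefore orthogonal to $C_c^\infty$. The energy density of (1.1) is
$$(4/\alpha+2)|f_{\bar z}|^2+2(\operatorname{Re}f_z)^2,$$
and its Euler–Lagrange equation is $\partial_{\bar z}[(4/\alpha+3)f_z+\overline{f_z}]=0$. ∎

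Thus $\alpha=2,4,\infty$ correspond to $\tau=\frac15,\frac14,\frac13$.

### 2.2. Representation formulas

The next lemma is a form of the Kolosov–Muskhelishvili representation [9].

**Lemma 2.4.** *The Lamé maps on $\mathbb H$ and on $\mathbb D$ are, respectively,*
$$u=U-2i\tau y\,\overline{U_z},\qquad u=U+\tau(1-|z|^2)\overline{\left(\frac{U_z(z)-U_z(0)}z\right)}, \tag{2.2}$$
*with $U$ harmonic. If $u$ is bounded, so is $U$. At a boundary point (including $\infty$) where $u$ has a finite limit, $U$ has the same limit.*

*Proof.* Differentiation shows that these are Lamé maps. Conversely, on $\mathbb H$ the function $U=u+2i\tau y\overline F$ has $U_z=F$. On $\mathbb D$ the function $U=u-\tau(1-|z|^2)\overline{(F-F(0))/z}$ has $U_z=F-\tau\overline{F(0)}$. The last two assertions follow from (2.1). ∎

On $\mathbb H$ we put $G=\overline{U_{\bar z}}$, which is holomorphic. Then
$$\overline{u_{\bar z}}=G+\tau F+2i\tau yF'. \tag{2.3}$$

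Let $P$ denote the Poisson kernel and the Poisson integral. Inserting the Poisson integral for $U$ into (2.2) has two consequences. A bounded Lamé map on $\mathbb H$ with boundary limits $f$ almost everywhere satisfies
$$u(z)=\int_{\mathbb R}P(z,t)\Big(f(t)+\tau\frac{z-t}{\bar z-t}\overline{f(t)}\Big)dt. \tag{2.4}$$
A Lamé map that is continuous on a closed disc satisfies
$$|u-c|\le4P[\,|u-c|\,]\qquad\text{for all }c\in\mathbb C. \tag{2.5}$$
Indeed, the kernel of $(U_z(z)-U_z(0))/z$ with respect to normalised arclength is $\bar\zeta^2(2-\bar\zeta z)/(1-\bar\zeta z)^2$.

To magnify the disc near a boundary point $\zeta_n$ we use
$$\sigma_n(z)=\zeta_n(1+it_nz),\qquad D_n=\sigma_n^{-1}(\mathbb D)=B(i/t_n,1/t_n). \tag{2.6}$$

### 2.3. Conformal and quasiconformal maps

For $k<1$, a *$k$-quasiconformal* map is a $W^{1,2}_{\rm loc}$ homeomorphism with $|u_{\bar z}|\le k|u_z|$. This corresponds to $K\le(1+k)/(1-k)$. We use the following classical facts [8, 10].

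- A quasiconformal map between discs or half-planes extends to the sphere by reflection.
- A family of $k$-quasiconformal maps of the sphere that sends three uniformly separated points to uniformly separated points is precompact among such maps. Nonconstant locally uniform limits of $k$-quasiconformal maps are $k$-quasiconformal.
- Univalent functions with prescribed value and derivative at one point form a compact family (Koebe).
- The Riemann map of a smooth ($C^\infty$) Jordan domain is a diffeomorphism of the closures.
- If $f$ is univalent on $\mathbb D$, then $A_f=(1-|z|^2)f''/f'-2\bar z$ satisfies $|A_f|\le4$, strictly if $f$ is bounded. Moreover $|A_{f\circ m}|=|A_f|\circ m$ for automorphisms $m$ of $\mathbb D$.

**Lemma 2.5.** *If $u$ is a quasiconformal Lamé map, then $F$ has no zeros.*

*Proof.* Suppose $F(0)=0$. Then $Du(0)=0$, so the leading Taylor term $H$ of $u-u(0)$ has degree $m\ge2$. As a limit of dilations of $u-u(0)$, it is a quasiconformal Lamé map. Hence $H_z=cz^{m-1}-\tau\overline{cz^{m-1}}$ with $c\ne0$. Since $mH=zH_z+\bar zH_{\bar z}$ and $|H_{\bar z}|<|H_z|$ on the unit circle, $H$ has winding number $m$ there. This contradicts injectivity. ∎

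For such maps on $\mathbb H$, the function $\omega_u=G/F$ is therefore holomorphic. By (2.3) it depends continuously on $u$.

## 3. Reaching every shape

Set $k_\tau=4\tau/(1-\tau)$. In terms of $\alpha$, this is $2\alpha/(2+\alpha)$.

**Theorem 3.1.** *Let $\tau\le1/5$ and let $\Omega$ be a smooth Jordan domain. There is a Lamé diffeomorphism $u:\overline{\mathbb D}\to\overline\Omega$ that is $k$-quasiconformal for some $k<k_\tau$.*

As in Becker's extension formula [3], the dilatation will be controlled by the quotient $\varphi''/\varphi'$ of a conformal map.

*Proof.* Let $L(w)=w-\tau\bar w$ and let $f$ map $\mathbb D$ conformally onto $L^{-1}(\Omega)$. Since $|A_f|=2$ on the circle, $a:=\max_{\overline{\mathbb D}}|A_f|<4$.

For $0<r<1$ choose $f_r(z)=f(e^{i\vartheta}z)$ with $f_r'(-r)>0$. This is possible because $e^{i\vartheta}f'(-re^{i\vartheta})$ winds once around zero. Put
$$\varphi(z)=f_r\Big(\frac{z-r}{1-rz}\Big),\qquad c=\varphi'(0)>0,$$
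and define
$$u=\varphi-\tau\overline\varphi+\tau(1-|z|^2)\overline{\Big(\frac{\varphi'-c}{z}\Big)}.$$
By Lemma 2.4 this is a Lamé map. On the circle it equals $L\circ\varphi$, a diffeomorphism onto $\partial\Omega$. Its derivatives are
$$u_z=\varphi'-\tau\overline{(\varphi'-c)},\qquad
\frac{\overline{u_{\bar z}}}{\tau\varphi'}=\frac{A_\varphi}{z}+\Big(\frac{2\bar z}z-\frac1{z^2}-1\Big)+\frac{c}{z^2\varphi'} .$$

*Near $z=1$.* Since $|f'|$ is bounded above and below, $|c/\varphi'|\le C|1-rz|^2$ with $C$ independent of $r$. The bracket above vanishes at $z=1$. Hence there is an open neighbourhood $V$ of $1$ such that, for all $r$ close to $1$,
$$\frac{|u_{\bar z}|}{|u_z|}\le\frac{a+4}2\cdot\frac\tau{1-\tau}<k_\tau\qquad\text{on }V\cap\overline{\mathbb D}.$$

*Away from $z=1$.* On $\overline{\mathbb D}\setminus V$ we have $\varphi'/c\to E:=(1-z)^{-2}$, with derivatives, as $r\to1$. Using $E-1=z(2-z)E$, we find
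$$\frac{u_z}c\to E-\tau\overline{z(2-z)E},\qquad \frac{\overline{u_{\bar z}}}c\to2\tau E\,\frac{1-\bar z}{1-z}.$$
The second limit has modulus $2\tau|E|$. The first has modulus greater than $(1-3\tau)|E|$: for $z\ne-1$ we have $|z(2-z)|<3$, and at $z=-1$ it equals $(1+3\tau)E$. By compactness, for $r$ close to $1$,
$$\max_{\overline{\mathbb D}\setminus V}\frac{|u_{\bar z}|}{|u_z|}<\frac{2\tau}{1-3\tau}\le k_\tau .$$
The last inequality is equivalent to $\tau\le1/5$.

Since $k_\tau\le1$, the Jacobian is positive on $\overline{\mathbb D}$. The degree of $u$ is one in $\Omega$ and zero outside $\overline\Omega$, so $u$ is a diffeomorphism onto $\overline\Omega$. ∎

## 4. Optimality of the distortion bound

**Theorem 4.1.** *Let $0<\tau<1$ and $k<\min(1,k_\tau)$. There is an analytic Jordan domain that is not the image of $\mathbb D$ under any $k$-quasiconformal Lamé map.*

The half-plane can be mapped onto a slit plane by $z^2$ or by $z^{-2}$. We shall see that these two configurations require different values of $\omega_u$. A shape that contains both at all places and scales forces them to share one value.

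### 4.1. A shape with slits at all scales

Let $\mathcal U$ be the set of univalent functions on $\mathbb H$. We give it the metric
$$d(f,g)=\sum_n2^{-n}\min\big(1,\max_{K_n}|f-g|\big),$$
where $(K_n)$ is a compact exhaustion of $\mathbb H$. Let $\mathcal H$ be the set of $k$-quasiconformal maps of $\mathbb H$ onto itself that fix $\infty$.

A *rescaling* of a map $u$ on $\mathbb H$ is a map $Au(az+b)+B$ with $A,a>0$, $b\in\mathbb R$ and $B\in\mathbb C$. Rescaling preserves Lamé maps and replaces $\omega_u(z)$ by $\omega_u(az+b)$.

A *blow-up* of $\Phi\in\mathcal U$ is a limit in $\mathcal U$ of maps $A_n\Phi(a_nz+b_n)+B_n$, where $a_n\downarrow0$, $b_n\in\mathbb R$ and $A_n,B_n\in\mathbb C$. The blow-ups form a closed subset of $\mathcal U$, invariant under rescalings and rotations of the target.

We call $\Psi\in\mathcal U$ *$\varepsilon$-rich* if each of the maps $\eta z^{\pm2}$, $|\eta|=1$, is at distance less than $\varepsilon$ from a rescaling of $\Psi$.

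**Lemma 4.2.** *For every $\varepsilon>0$ there is $\Phi\in\mathcal U$ all of whose blow-ups are $\varepsilon$-rich.*

The proof is in the appendix.

### 4.2. Reduction to constant $\omega$

**Lemma 4.3.** *Suppose that every analytic Jordan domain is the image of $\mathbb D$ under a $k$-quasiconformal Lamé map, and let $\Phi\in\mathcal U$. Then there is a Lamé map $u=\Psi\circ h$, with $\Psi$ a blow-up of $\Phi$ and $h\in\mathcal H$, for which $\omega_u$ is constant.*

*Proof.* Let $X$ be the set of Lamé maps of this form, normalised by $h(i)=i$, $\Psi(i)=0$ and $|\Psi'(i)|=1$. It is compact. We first show that it is not empty.

Choose Möbius maps $m_n$ sending $\overline{\mathbb H}\cup\{\infty\}$ into $\mathbb H$, with $|m_n(z)-z|\le n^{-2}$ for $|z|\le3$. By assumption there are Lamé maps $u_n=\Phi\circ m_n\circ h_n$, where $h_n$ maps $\mathbb D$ onto $\mathbb H$ and is $k$-quasiconformal.

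Pick $b_n\in\{0,2\}$ with $|h_n(0)-b_n|\ge1$, and set $\tilde h_n=n(h_n-b_n)$. Then $\tilde h_n(0)\to\infty$. By quasiconformal compactness, the points $z_n=\tilde h_n^{-1}(i)$ tend to the circle. Choose $\sigma_n$ in (2.6) with $\sigma_n(i)=z_n$, so that $t_n\to0$.

After reflection, a subsequence of $\tilde h_n\circ\sigma_n$ converges uniformly on the sphere to a quasiconformal map $h$ preserving $\mathbb H$. It fixes $\infty$, because $\sigma_n^{-1}(0)\to\infty$ and $\tilde h_n(0)\to\infty$. After normalisation, a subsequence of $\Phi(m_n(b_n+z/n))$ converges to a blow-up of $\Phi$. Thus the Lamé maps $(u_n\circ\sigma_n)/\sigma_n'$, translated and multiplied by positive constants, converge along a subsequence to an element of $X$.

Now let $u\in X$ maximise $|\omega_u(i)|$. For every $b+ia\in\mathbb H$, some rescaling $Au(az+b)+B$ belongs to $X$. Hence $|\omega_u|\le|\omega_u(i)|$ on $\mathbb H$, and $\omega_u$ is constant by the maximum principle. ∎

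### 4.3. Proof of Theorem 4.1

Suppose that the theorem fails. Apply Lemmas 4.2 and 4.3 with $\varepsilon=1/j$. We obtain Lamé maps $u_j=\Psi_j\circ h_j$, where $\Psi_j$ is $1/j$-rich and $\omega_{u_j}$ is a constant $\omega_j$.

For each $\eta$ and each sign, suitable rescalings of $u_j$ converge along a subsequence to $\eta h^{\pm2}$ with $h\in\mathcal H$. In particular, a subsequence of $(\omega_j)$ has a finite limit $\omega_0$. Fix this subsequence and repeat the extraction within it. Then, for every $\eta$ and both signs, there is a Lamé map
$$u=\eta h^{\pm2},\qquad h\in\mathcal H,\qquad\omega_u\equiv\omega_0 .$$
After a real translation, $h(0)=0$.

The harmonic part of $u$ is $U=L\circ\varphi+\text{const}$, where $\varphi'=F$ and $L(w)=w+\overline{\omega_0w}$. By Lemma 2.4 its boundary values fill a ray of direction $\eta$. Since $\eta$ is arbitrary, the real linear map $L$ is invertible. We absorb the constant into $\varphi$ and choose $\eta=L(i)/|L(i)|$.

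Now $-i\varphi$ has positive boundary values on $\mathbb R\setminus\{0\}$, so it extends by reflection to $\mathbb C\setminus\{0\}$. It tends to zero at $0$ for the sign $+$, and at $\infty$ for the sign $-$. At that point
$$\varphi(z)=icz^m(1+o(1)),\qquad c\in\mathbb R\setminus\{0\}.$$
Positivity on both half-axes makes $m$ even. Thus $m\ge2$ in the first case and $m\le-2$ in the second.

Approach this point along the imaginary axis. Then $\overline F/F\to1$ and $iyF'/F\to m-1$. By (2.3), the inequality $|u_{\bar z}|\le k|u_z|$ gives
$$|\omega_0+(2m-1)\tau|\le k(1-\tau).$$
This holds for two values of $m$ that differ by at least $4$. Therefore $8\tau\le2k(1-\tau)$, contradicting $k<k_\tau$. ∎

## 5. A negative example: rooms with inward nozzles

Two Jordan curves are *$\varepsilon$-close* if they have homeomorphic parametrisations by the circle at uniform distance at most $\varepsilon$.

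**Theorem 5.1.** *Let $1/4<\tau<1$. There are a smooth Jordan curve $\Gamma$ and $\varepsilon>0$ with the following property. If $\Omega$ is a Jordan domain whose boundary is $\varepsilon$-close to $\Gamma$, then no orientation-preserving homeomorphism $\overline{\mathbb D}\to\overline\Omega$ is a Lamé map in $\mathbb D$.*

Orientation matters, since antiholomorphic maps are Lamé maps. No distortion bound is assumed here, so limits of injective maps may collapse boundary arcs or develop jumps. We first prove a rigidity statement that allows for both.

### 5.1. Rigidity in the half-plane

**Lemma 5.2.** *Let $1/4<\tau<1$ and let $\eta$ be a unit complex number sufficiently close to $i$. No holomorphic $F$ on $\mathbb H$ satisfies both $|F|\le y^{-3}/(2\tau)$ and*
$$|(\bar\eta^2+\tau)F+2i\tau yF'+\bar\eta z^{-3}|\le|F-\tau\overline F|. \tag{5.1}$$

The proof is in the appendix. Fix a closed arc $\Theta$ of the unit circle, of positive length, close to $i$ but not containing it. We choose it so that, for $\eta\in\Theta$, Lemma 5.2 applies and
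$$\eta^2\notin\mathbb R,\qquad1+\operatorname{Re}\eta^2\le2\tau. \tag{5.2}$$

**Proposition 5.3.** *Let $\eta\in\Theta$ and let $\eta v$ be a bounded Lamé map on $\mathbb H$ with $\det Dv\ge0$. Suppose that $v$ extends continuously to a set $\mathbb H^*$ consisting of $\mathbb H$ and all but countably many real points, with boundary values $f$. Assume:*

*(a) $t\operatorname{Im}f(t)\le0$. On each of the half-lines $\pm t>1$, the function $f$ has values in $[0,1]$ and is nonincreasing in $|t|$.*

*(b) If $\operatorname{Re}v>0$ along a path in $\mathbb H^*$, then $\operatorname{Im}v$ does not take both signs on the path, and the path does not meet both open real half-axes.*

*Then $v$ is constant.*

*Proof.* **Step 1: $f$ is integrable.** Suppose not. Let $p=f$ for $|t|>1$ and $p=1$ on $[-1,1]$, and put $h=P[p]$. By Fatou's lemma, $|z|^2h(z)/y\to\infty$ as $z\to\infty$ in $\mathbb H$. By (2.2) and (2.4),
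$$v=h-2i\tau\bar\eta^2y\,h_{\bar z}+O(y/|z|^2). \tag{5.3}$$
Harnack's inequality gives $2y|h_{\bar z}|\le h$, so $\operatorname{Re}v>0$ for all large $z\in\mathbb H$. By (b), $\operatorname{Im}v$ does not change sign there, and $p$ vanishes near one end of the real line, say near $-\infty$.

Along a sequence $r\to\infty$, the functions $h(rz)/h(ir)$ converge to a positive harmonic function $h_\infty$. By (a), it is nonincreasing along rays from $0$. It is not constant, since the bound $P(-1+iy,t)\le CyP(i,t)$ for $t\ge-1/2$ gives $h_\infty(-1+iy)\le Cy$.

Let $\xi$ be whichever of $\pm\eta^2$ lies in $\mathbb H$. Taking imaginary parts in (5.3) and passing to the limit shows that the harmonic function $\partial_\xi h_\infty$ does not change sign in $\mathbb H$. It cannot vanish identically, because a positive harmonic function on $\mathbb H$ that is constant in a nonhorizontal direction is constant. By Harnack's inequality and monotonicity along rays, $\partial_\xi h_\infty(r\xi)\le-c/r$ for $r\ge1$, with $c>0$. Integration in $r$ contradicts $h_\infty>0$.

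**Step 2: $I:=\int f\,dt$ vanishes.** By (2.4) and dominated convergence, as $r\to\infty$,
$$rv(r\rho e^{i\theta})\to\frac{\sin\theta}{\pi\rho}\,q(\theta),\qquad q(\theta)=I+\tau\bar\eta^2e^{2i\theta}\bar I,$$
locally uniformly. The Jacobian of the limit is $-\pi^{-2}\rho^{-4}\sin^2\theta\,\operatorname{Im}(\bar qq')$. If $I\ne0$, then $q$ traverses a full circle that does not enclose $0$, and this Jacobian changes sign. Hence $I=0$.

**Step 3: decay of $F$.** The functions $F$ and $G$ belonging to $\eta v$ are
$$F=\frac\eta{2\pi i}\int\frac{f(t)\,dt}{(z-t)^2},\qquad G=\frac{\bar\eta}{2\pi i}\int\frac{\overline{f(t)}\,dt}{(z-t)^2}.$$
By Step 2, $y^2F(x+iy)\to0$ as $y\to\infty$, for each $x$. By (a) and Step 2, the function $Q(t)=\int_{-\infty}^t\operatorname{Im}f$ is nonnegative and supported in $[-1,1]$. Integration by parts gives
$$S:=G-\bar\eta^2F=\frac{2\bar\eta}\pi\int\frac{Q(t)\,dt}{(z-t)^3}.$$
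With $s=\frac2\pi\int Q$, we have $|S|\le sy^{-3}$ and $z^3S(z)\to\bar\eta s$ at infinity.

By (2.3), the condition $\det Dv\ge0$ reads
$$|(\bar\eta^2+\tau)F+2\tau y\,\partial_yF+S|\le|F-\tau\overline F|. \tag{5.4}$$
Multiply the expression on the left by $\overline F/|F|$ and take real parts. Using (5.2), we obtain $2\tau y\,\partial_y|F|\ge-4\tau|F|-|S|$ almost everywhere on each vertical line. Thus
$$\partial_y(y^2|F|)\ge-\frac{s}{2\tau y^2}.$$
Integrating from $y$ to $\infty$ yields $|F|\le sy^{-3}/(2\tau)$.

If $s>0$, a subsequence of $r^3F(rz)/s$ converges as $r\to\infty$. By (5.4) its limit contradicts Lemma 5.2. Hence $s=0$ and $F=0$. Then $v_z=0$, and $\det Dv\ge0$ forces $v$ to be constant. ∎

### 5.2. The shape

For small $\delta>0$ consider
$$R^\delta=\Big(\{|w|<2\}\setminus\{\operatorname{Re}w\ge0,\ |\operatorname{Im}w|\le2\delta\}\Big)\cup\{0\le\operatorname{Re}w<4,\ |\operatorname{Im}w|<\delta\}.$$
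This is a round room, entered through a thin tube that reaches its centre.

Fix an integer $N$ with $4\pi/N$ smaller than the length of $\Theta$. Take a smooth Jordan domain, the *hub*, whose boundary contains $N$ disjoint closed arcs such that the inner normal takes every direction in the interior of each. Inside each arc mark $N$ points at which the inner normals $\nu$ are the $N$th roots of unity.

At each marked point $b$, attach the image of $R^\delta$ under $w\mapsto b+\rho\nu(w-3)$. Here $\rho$ is fixed so small that the images of $\{|w|\le5\}$ are disjoint and meet the boundary of the hub only in a nearly straight piece of the relevant arc. We also require the image of $\{|w|\le3\}$ to touch the closed hub only at $b$.

Round the corners within distance $\delta/10$. This gives smooth Jordan domains $\Omega^\delta$ with uniformly bounded perimeter. The part of $\partial\Omega^\delta$ formed by one of the $N$ arcs together with its rooms and tubes is called a *block*.

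### 5.3. Proof of Theorem 5.1

Suppose that the theorem fails. Then there are $\delta_n\to0$ and orientation-preserving Lamé homeomorphisms $u_n:\overline{\mathbb D}\to\overline{\Omega_n}$, with $\partial\Omega_n$ being $\delta_n/10$-close to $\partial\Omega^{\delta_n}$. We name points and arcs of $\partial\Omega_n$ after the corresponding parts of $\partial\Omega^{\delta_n}$. Comparing winding numbers shows that $\overline{\Omega_n}$ lies within $\delta_n/10$ of $\overline{\Omega^{\delta_n}}$. We pass to subsequences freely.

**Step 1: choice of a room.** The preimage of some block is an arc of length at most $2\pi/N$. One room of this block has $\nu/(i\zeta)\in\Theta$ for all $\zeta$ in that arc. We may assume that it is the same room for all $n$, and we use its coordinate $w$ in the target.

Let $\zeta_n$ be the preimage of $w=-2$. Let $t_n$ be the larger of the arclength distances from $\zeta_n$ to the preimages of $1\pm2i\delta_n$. With $\sigma_n$ as in (2.6), let $v_n$ be $u_n\circ\sigma_n$ written in the coordinate $w$. Then $\eta_nv_n$ is a Lamé map on $D_n$, where $\eta_n=\nu/(i\zeta_n)\to\eta\in\Theta$. The discs $D_n$ converge to a set $D$, which is a disc or $\mathbb H$.

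Parametrise $\partial D_n$ by signed arclength $t$ from $0$. The upper half of the boundary of the room and its tube is traced for $t<0$, and the lower half for $t>0$. For one fixed sign, the interval $0<\pm t<1$ traces exactly the arc from $-2$ to $1\mp2i\delta_n$. The whole arc from $1+2i\delta_n$ through $-2$ to $1-2i\delta_n$ is traced within $|t|\le1$.

**Step 2: passage to the limit.** The curves $\partial\Omega_n$ have parametrisations converging uniformly to a closed curve $\Gamma_0$. The boundary values of $v_n$ are monotone reparametrisations of these. By Helly's theorem the reparametrisations converge to a monotone function. Let $D^*$ consist of $D$ and the boundary points at which this function is continuous.

By (2.5), the $v_n$ are uniformly bounded, so they converge locally uniformly to a map $v$. The map $\eta v$ is a Lamé map and $\det Dv\ge0$. Applying (2.5) with $c$ equal to a limiting boundary value shows that $v$ extends continuously to $D^*$, and that
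$$v_n(z_n)\to v(z)\quad\text{whenever }\overline{D_n}\ni z_n\to z\in D^*. \tag{5.5}$$

Let $Z=\{\operatorname{Re}w>0,\ |w|<3\}$. On a compact subset of $Z$, for large $n$, the lines $\operatorname{Im}w=\pm\frac32\delta_n$ miss $\overline{\Omega_n}$. They divide it into an upper piece, the tube, and a lower piece. Connectedness and (5.5) give the following property.

> **(P)** If $v$ maps a compact path or a point of $D^*$ into $Z$, then for large $n$ the map $v_n$ sends a fixed neighbourhood of it, intersected with $\overline{D_n}$, into a single piece. If that piece is the tube for infinitely many $n$, then $v$ is real-valued, by analyticity.

**Step 3: $D=\mathbb H$, $|v|\le2$, and $v$ is not real-valued.** The connected set $v(D^*)$ meets $\{|w|\le2\}$, and its part in $\{|w|<3\}$ lies in $\{|w|\le2\}\cup[2,3)$. If $v$ is not real-valued, it omits $(2,3)$ by (P). Hence $|v|\le2$ in that case.

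If $v$ is real-valued, the Lamé system reads $\eta v_{z\bar z}+\tau\bar\eta v_{\bar z\bar z}=0$. The real function $a=v_{z\bar z}$ then satisfies $|a_z|=\tau|a_{\bar z}|=\tau|a_z|$. So $a$ is constant and $v$ is a polynomial. Its boundary values form a connected subset of $\Gamma_0\cap\mathbb R$ that meets $\{|w|\le2\}$, and hence lie in $[-2,3]$.

In both cases the boundary values of $v$ avoid the part of $\Gamma_0$ outside the chosen block. If $D$ were a disc, an arc of its boundary would be mapped to that part. Therefore $D=\mathbb H$.

A real-valued $v$ is now a bounded polynomial, and so a constant. The last two sentences of Step 1 show that any constant limit lies in $[1,2]$. Apply (P) to a half-circle with endpoints $\pm t\in D^*$, where $0<t<1$. One endpoint is mapped to the upper or lower piece, so both are mapped to that piece. This is impossible, because the upper half of the boundary is traced only for $t<0$ and the lower half only for $t>0$. Thus $v$ is neither constant nor real-valued.

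**Step 4: conclusion.** The tube is now excluded in (P), which gives hypothesis (b) of Proposition 5.3. The sign condition in (a) follows from Step 1.

For $|t|>1$, the boundary values of $v_n$ move along the outer wall of the tube from $1$ towards $0$, then along its inner wall, and then beyond it. Limits in $(0,3)$ along the inner wall are excluded by (P), and limits beyond it by $|v|\le2$. Hence the limiting values lie in $[0,1]$ and are nonincreasing in $|t|$ on each side. This is (a).

Proposition 5.3 makes $v$ constant, contradicting Step 3. ∎

**Remark 5.4.** If displacements are required to have volume mean zero, as in [6], a constant body force appears in Proposition 2.3. The iterates then have the form $u=\tilde u+c(1-|z|^2)$ with $\tilde u$ a Lamé map. Theorems 4.1 and 5.1 hold for this larger class.

In Section 5.3 the constants $c_n$ are bounded, by (2.5). The extra term vanishes on the boundary and disappears when $t_n\to0$. Real-valued limits are still polynomials, by the same differentiation.

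In Lemma 4.3 the first limit $u=\Psi\circ h$ may carry a constant force. There are points $x_n+iy_n$ with $y_n\to0$ at which $|Du|$ is bounded below, since otherwise $\Psi$ would be constant on a boundary interval. The normalised rescalings $A_nu(y_nz+x_n)+B_n$ then have $A_ny_n$ bounded. Their force is $O(A_ny_n^2)\to0$, so a limit of them belongs to $X$.

## 6. Summary and future work

The Lamé system on the disc has a Riemann mapping theorem with uniformly bounded distortion exactly when $\tau<1/5$, that is, when $\alpha<2$. The optimal dilatation bound is $4\tau/(1-\tau)$. For $\tau>1/4$ there are shapes that injective, orientation-preserving iterates cannot even approximate in the sense of Section 5.

One range remains undecided. For $1/5<\tau\le1/4$, that is, $2<\alpha\le4$, Theorem 4.1 rules out a uniform distortion bound, but we do not know whether every smooth Jordan domain can still be reached.

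Our results describe the deformations available to the undiscretised, unweighted method. Theorem 3.1 does not control element sizes and does not assert that a descent method finds the map constructed there. It would be interesting to know which weights in the Cauchy–Riemann term, such as those proposed in [6], remove the obstruction of Section 5.

## Appendix

### A.1. Proof of Lemma 4.2

We build one periodic layer of slits and iterate it. The iteration is a deterministic version of the conformal snowflakes of Beliaev and Smirnov [4].

**One layer.** Choose $g_1,\dots,g_m$, holomorphic and univalent near $\overline{\mathbb H}\cup\{\infty\}$ and with disjoint closed images, such that each $\eta z^{\pm2}$ is within $\varepsilon/2$ of some $g_l+\text{const}$. They are obtained by precomposing finitely many of the maps $\eta z^{\pm2}$ with Möbius maps close to the identity, and then translating.

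By Koebe compactness,
$$\frac{\chi(i+\rho w)-\chi(i)}{\rho\chi'(i)}\to w\qquad(\rho\to0),$$
locally uniformly in $w$ and uniformly in $\chi\in\mathcal U$. Richness is invariant under rotations of the target. We can therefore fix $\rho$ so small that the sets $G_l=i+\rho g_l(\mathbb H)$ lie in $B(i,1/4)$ and the following holds.

> **(R)** Let $\Phi\in\mathcal U$ map into $\mathbb H$. If for each $l$ some $\Phi(a_lz+b_l)$, with $a_l>0$ and $b_l\in\mathbb R$, is sufficiently close to $i+\rho g_l$, then $\chi\circ\Phi$ is $\varepsilon$-rich for every $\chi\in\mathcal U$.

Join each $G_l$, at the point $i+\rho g_l(\infty)$, to the half-plane $\{y>2\}$ by a thin channel. Take the channels disjoint and inside $\{|x|<1/2,\ y>0\}$, and repeat the picture with period $1$. This gives a simply connected domain $W\subset\mathbb H$. Lifting a Riemann map through $e^{2\pi iz}$ gives a conformal map $p:\mathbb H\to W$ with $p(z+1)=p(z)+1$ and $p-\mathrm{id}$ bounded.

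Define $a_l$ and $b_l$ by $p(b_l+ia_l)=i+\rho g_l(i)$. The univalent function
$$\psi_l=\frac{p^{-1}(i+\rho g_l)-b_l}{a_l}$$
maps $\mathbb H$ into itself and fixes $i$. It is real on an interval $(-R,R)$, where $R\to\infty$ as the channels shrink. By reflection it is univalent in $B(0,R)$ and fixes $\pm i$. Hence $\psi_l\to\mathrm{id}$, and $p(a_lz+b_l)\to i+\rho g_l$. We fix channels so thin that $p$ satisfies the hypothesis of (R), which we may take to be an open condition.

**Iteration.** For an integer $M\ge2$, put $p_n(z)=M^{-n}p(M^nz)$. Then $|p_j\circ\dots\circ p_n-\mathrm{id}|\le CM^{-j}$. The maps $p_0\circ\dots\circ p_n$ are therefore locally equicontinuous and form a locally uniform Cauchy sequence. Their limit $\Phi$ is univalent, maps into $\mathbb H$, and commutes with integer translations. Since $\Phi=p\circ(\mathrm{id}+O(1/M))$, it satisfies the hypothesis of (R) when $M$ is large.

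For integers $n\ge1$ and $j$,
$$\Phi(M^{-n}(z+j))=p_0\circ\dots\circ p_{n-1}\big(M^{-n}(\Phi(z)+j)\big).$$
Thus every map in a sequence defining a blow-up can eventually be written as $\chi\circ\Phi(az+b)$, with $\chi\in\mathcal U$, $1\le a\le M$ and $0\le b\le1$. By Koebe compactness the blow-up has the same form. It is $\varepsilon$-rich by (R). ∎

### A.2. Proof of Lemma 5.2

By Montel's theorem it suffices to treat $\eta=i$. Suppose that $F$ exists, and write $F=-iz^{-3}f(\log z)$ with $\log z=t+i\theta$. Then $f$ and its derivatives are bounded on closed substrips of $\{0<\theta<\pi\}$.

We use the three rays $\theta\in\{\pi/6,\pi/2,5\pi/6\}$, on which $iz^{-3}$ is real. All sums below run over these rays. On them, (5.1) becomes
$$|Af-Bf'-1|\le|f-\tau\bar f|, \tag{A.1}$$
where
$$B=\tau(1-e^{-2i\theta}),\qquad A=1-\tau+3B=1+2\tau-3\tau e^{-2i\theta}.$$

Let $\langle\cdot\rangle$ be the limit of the averages over $t\in[-n,n]$ along a fixed free ultrafilter. It is linear and positive, and it annihilates $t$-derivatives of bounded functions. By the Cauchy–Riemann equations, $c=\langle f\rangle$ is independent of $\theta$. Put $g=f-c$, so that $\langle g\rangle=\langle g'\rangle=0$. Squaring (A.1), averaging and summing gives
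$$\sum\Big(|Ac-1|^2-|c-\tau\bar c|^2\Big)+\sum\Big(\langle|Ag-Bg'|^2\rangle-(1+\tau)^2\langle|g|^2\rangle\Big)\le0. \tag{A.2}$$

*The first sum is positive.* Write $c=a+ib$. Since $\sum e^{-2i\theta}=0$, one third of this sum equals
$$\big((1+2\tau)a-1\big)^2+\big(9\tau^2-(1-\tau)^2\big)a^2+(2\tau+12\tau^2)b^2 .$$
For $\tau>1/4$ all three terms are nonnegative, and the first two cannot vanish together.

*The second sum is nonnegative.* On the middle ray $|A|=1+5\tau$. On the outer rays $|A|^2=1+\tau+7\tau^2$. As $\tau\ge1/6$, we have $|A|\ge1+\tau$ on all three.

Let $\beta(\theta)=\langle\partial_\theta|g|^2\rangle$. This is nondecreasing in $\theta$, because $|g|^2$ is subharmonic. From $\bar gg'=\frac12(\partial_t-i\partial_\theta)|g|^2$ we obtain $\langle\bar gg'\rangle=-\frac i2\beta$. Also $\operatorname{Im}(\bar AB)=\tau(1-\tau)\sin2\theta$. Therefore
$$\langle|Ag-Bg'|^2\rangle=|A|^2\langle|g|^2\rangle+|B|^2\langle|g'|^2\rangle-\tau(1-\tau)\sin(2\theta)\,\beta(\theta).$$
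The second sum in (A.2) is thus at least
$$\frac{\sqrt3}2\,\tau(1-\tau)\big(\beta(5\pi/6)-\beta(\pi/6)\big)\ge0.$$
This contradicts (A.2). ∎
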